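\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Computing Equilibria in Budget-Aggregation Games\\ with Water-Filling Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget-aggregation game, each of $n$ agents distributes her share of a public budget among $m$ projects. \citet{BFGS} compute a Nash equilibrium in polynomial time when all agents have Leontief utilities and equal shares. We extend this theorem to arbitrary shares and to \emph{water-filling} utilities, a class that contains all Leontief, continuous separable concave, and $\ell_p$ preferences. Given a comparison oracle for each agent, we find a profile in which everybody is within distance $\eps$ of a best response, using $O(nm^4\log^2(m/\eps))$ operations. When the agents' expansion paths are piecewise linear and given explicitly, we find an exact equilibrium in polynomial time, with a number of arithmetic operations that does not depend on the shares. Conversely, every continuously differentiable, nondecreasing, strictly concave type of utility outside the class makes the problem PPAD-hard when it is mixed with separable piecewise-linear concave utilities. The problem is also PPAD-hard when each utility is the sum of a linear and a Leontief function.
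\end{abstract}

\section{Introduction}

A city that lets its residents decide on a budget can hand each of them a share and let her direct it to the projects of her choice. The same arrangement arises when donors split their gifts among charities. What a resident wants to do with her share depends on what the others do with theirs, since a well-funded project has less need of her money. It is therefore natural to recommend a way of spending from which nobody wishes to depart, that is, a \emph{Nash equilibrium (NE)} of the resulting \emph{budget-aggregation game}.

\citet{BFGS} introduced these games. Their main theorem is a polynomial-time algorithm, based on the ellipsoid method, for agents with Leontief utilities and equal shares. They give separate algorithms for linear utilities, binary symmetric separable utilities, and $\ell_1$ disutilities. In each case all agents use the same model, and unequal shares are handled in pseudo-polynomial time. They ask whether unequal shares can be handled in polynomial time, whether $\ell_p$ disutilities and nonbinary separable utilities are tractable, and whether a single tractable class contains all of their models.

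Their concave models have one feature in common. An agent has a target for every project, and the targets rise together. To respond to the others, she tops up each project to its target and raises the targets until her money runs out. We call utilities with such best responses \emph{water-filling}, and we call the curve traced by the targets the agent's \emph{expansion path}.

\paragraph{Our contributions}
We show that this feature is enough for efficient computation, and that it cannot be dropped for smooth, monotone, strictly concave utilities. The algorithms allow arbitrary rational shares, and different agents may use different models.
\begin{itemize}[noitemsep]
\item For \emph{water-filling utilities} given by comparison oracles, a combinatorial algorithm brings every agent within distance $\eps$ of a best response in $O(nm^4\log^2(m/\eps))$ operations. This covers all continuous separable concave utilities, for which the oracle compares two marginal utilities (Section~\ref{sec:wf}).
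\item For explicitly given \emph{piecewise-linear expansion paths} with rational data, an exact NE can be computed in polynomial time, and the number of arithmetic operations does not depend on the shares. This covers every mixture of Leontief, linear, $\ell_p$, and separable concave piecewise-quadratic preferences (Section~\ref{sec:exact}).
\item For \emph{other concave utilities}, we prove hardness even with equal shares. Each continuously differentiable, nondecreasing, strictly concave function either yields only water-filling utilities, or yields a PPAD-hard problem when mixed with separable piecewise-linear concave utilities. Sums of a linear and a Leontief function are PPAD-hard as well (Section~\ref{sec:hard}).
\end{itemize}
The one model of \citet{BFGS} that we do not cover is the strictly convex one. They show that mixing it with their strictly concave model can leave a game without an NE.

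\section{Related Work}

\subsection{Budget aggregation}
\citet{BGSS} characterized the equilibria for Leontief utilities and showed that the equilibrium distribution maximizes the weighted product of the utilities. The algorithm of \citet{BFGS} solves this convex program exactly. \citet{CFSU} study welfare under $\ell_1$ disutilities and also consider weighted agents.

\subsection{Markets and matchings}
Some games in which all agents use the same model reduce to known problems. A Leontief agent with valuations $v_{i,x}$ funds only projects $x$ that maximize $v_{i,x}/\delta_x$, where $\delta_x$ is the total funding of $x$. This is the equilibrium condition of a linear Fisher market with prices $\delta$, in line with the duality of \citet{TZ}. Purely Leontief games, with or without equal shares, can therefore be solved in strongly polynomial time by the algorithm of \citet{Orlin}. Similarly, games with only $\ell_p$ agents reduce to convex quadratic flow problems, to which the algorithm of \citet{Vegh} applies. We do not count these cases as new. We know of no comparable convex program for mixed populations or for general separable concave utilities.

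Our equilibrium condition resembles that of matching markets with nonlinear utility for money \citep{DG}, with the difference that the amount a project absorbs also serves as its price. \citet{Aziz} finds minimum prices in nonlinear assignment markets with polynomially many queries, by filtering an exponentially large pool of assignments. We use the theory of stable allocations \citep{BB,DM}. Lemma~\ref{lem:stable} adapts its method of augmenting paths and cycles, and Lemma~\ref{lem:missing} adapts the alternating-path proof of the rural hospitals theorem.

\subsection{Computing fixed points}
\citet{FK} solve the ARRIVAL problem by solving a coarse instance and refining it around the current solution. Their analysis shows that some refined coordinate is always close to the true solution. Our refinement step follows the same pattern.

\citet{CD} combine a similar observation with exponential weights to approximate fixed points of arbitrary $\ell_1$-nonexpansive maps in polynomial time. Topping up is such a map, so once the water-filling structure is recognized, their theorem offers another route to approximate equilibria. We do not use it. Our approximation algorithm accesses preferences only through comparisons, solves no linear programs, and performs a number of operations that is linear in the number of agents.

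\section{Model}

There are agents $N=\{1,\dots,n\}$ and a set $A$ of $m\ge2$ alternatives. For nonnegative vectors, $|b|$ is the sum of the coordinates and $b\vee b'$ is the coordinatewise maximum. We write $\one$ for the all-ones vector, $\ee_x$ for a unit vector, and $\Delta(A)=\{\delta\in\R^A_{\ge0}:|\delta|=1\}$.

\begin{definition}[\citealp{BFGS}]
In a \emph{weighted budget-aggregation game}, agent $i$ has a rational weight $w_i>0$, where $\sum_i w_i=1$, and a utility function $u_i\colon\Delta(A)\to\R$. Her strategies are the vectors $\delta_i\in\R^A_{\ge0}$ with $|\delta_i|=w_i$. She receives $u_i(\delta)$, where $\delta=\sum_j\delta_j$ is the \emph{overall distribution}.
\end{definition}

Put $\delta_{-i}=\delta-\delta_i$. By changing her strategy, agent $i$ can reach exactly the distributions $\delta'\in\Delta(A)$ with $\delta'\ge\delta_{-i}$. A \emph{best response} is a strategy that reaches one of highest utility.

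\begin{definition}
A strategy profile is an \emph{$\eps$-close equilibrium} if every $\delta_i$ is within $\ell_1$ distance $\eps$ of a best response to $\delta_{-i}$. It is a \emph{Nash equilibrium} if this holds with $\eps=0$.
\end{definition}

If $u_i$ is $\Lambda$-Lipschitz in $\ell_1$, then agent $i$ gains at most $\Lambda\eps$ by deviating from an $\eps$-close equilibrium. An NE exists whenever the utilities are continuous and concave \citep{Debreu}, but it may be irrational. For example, with $A=\{a,b\}$, a single agent with utility $2\delta_a-\delta_a^3+\delta_b$ puts $1/\sqrt3$ on $a$.

\section{Water-filling utilities}\label{sec:wf}

An \emph{expansion path} is a map $f\colon[0,1]\to\R^A_{\ge0}$ that is nondecreasing in every coordinate and satisfies $|f(t)|=t$. Such a map is continuous. For $e\in\R^A_{\ge0}$ with $|e|\le1$, we have $|e\vee f(0)|\le1\le|e\vee f(1)|$. By continuity and monotonicity, exactly one vector of the form $e\vee f(t)$ lies in $\Delta(A)$. We call it the \emph{top-up} $T_f(e)$.

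\begin{definition}
A utility function $u$ is \emph{water-filling} with path $f$ if, for every such $e$, the top-up $T_f(e)$ maximizes $u$ on $\{\delta\in\Delta(A):\delta\ge e\}$.
\end{definition}

The following condition generalizes the one that \citet{BGSS} state in terms of critical alternatives.

\begin{lemma}\label{lem:ne}
Let each $u_i$ be water-filling with path $f_i$. A profile is an NE if there are $t_i\in[0,1]$ such that $\min(\delta_{i,x},\,\delta_x-f_{i,x}(t_i))=0$ for all $i\in N$ and $x\in A$.
\end{lemma}
\begin{proof}
For every $t$,
\begin{equation}\label{eq:residual}
\delta_x-(\delta_{-i}\vee f_i(t))_x=\min(\delta_{i,x},\,\delta_x-f_{i,x}(t)).
\end{equation}
The condition therefore gives $\delta=T_{f_i}(\delta_{-i})$ for all $i$.
\end{proof}

A path can also be described by the order in which it spends money. A \emph{unit} is a pair $(x,s)\in A\times(0,\infty)$, which stands for the marginal money that brings $x$ to the amount $s$. A \emph{ranking} is a strict total order on the units in which $(x,s)$ comes before $(x,s')$ whenever $s<s'$. An initial segment of a ranking meets each alternative in an interval starting at $0$, and the lengths of these intervals form its \emph{length vector}. The ranking \emph{represents} $f$ if every $f(t)$ is the length vector of an initial segment.

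Below, we define rankings by sorting the units according to a key. Ties are broken by a fixed order on $A$, and then by increasing $s$. Every path is represented by the ranking whose key is the first time $t$ with $f_x(t)\ge s$, or $\infty$ if there is none. Conversely, every ranking represents exactly one path.\footnote{Fix $t$. Let $I$ be the union of the initial segments of total length at most $t$, and let $J$ be the intersection of all other initial segments. The total length of $I$ is at most $t$, and that of $J$ is at least $t$. Since $J\setminus I$ contains at most one unit, both equal $t$. Uniqueness and monotonicity hold because initial segments are nested.}

\begin{proposition}\label{prop:examples}
The following utility functions are water-filling.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $u(\delta)=\sum_x g_x(\delta_x)$, where each $g_x\colon[0,1]\to\R$ is continuous and concave. Units are ranked by decreasing left derivative $g'_x(s)$, taken to be $-\infty$ for $s>1$.
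\item $u(\delta)=\min_{x\in A^+}h_x(\delta_x)$, where $\emptyset\ne A^+\subseteq A$ and each $h_x\colon[0,1]\to\R$ is continuous and nondecreasing. Units are ranked by increasing $h_x(s)$, taken to be $\infty$ for $x\notin A^+$ or $s>1$.
\item $u(\delta)=-\|\delta-\pi\|_p$, where $\pi\in\Delta(A)$ and $1\le p\le\infty$. The path consists of the points $(\max(0,\pi_x-\lambda))_{x\in A}$ with $\lambda\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a) and (b), let $f$ be the path of the stated ranking, let $\delta=T_f(e)=e\vee f(t)$, and let $I$ be an initial segment with length vector $f(t)$. Consider another distribution $\delta'\ge e$. Call a unit $(x,s)$ \emph{gained} if $\delta_x<s<\delta'_x$ and \emph{lost} if $\delta'_x<s<\delta_x$. Every unit with $s>\delta_x$ lies outside $I$. For a lost unit, $\delta_x>e_x$ and hence $\delta_x=f_x(t)$, so the unit lies in $I$.

(a) The gained and the lost units have the same total length, and no gained unit has a larger derivative than a lost one. Integrating the derivatives gives $u(\delta')\le u(\delta)$.

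(b) Take a lost unit $(x,s)$. We claim that $h_x(s)\le h_{x'}(\delta_{x'})$ for all $x'\in A^+$. This is clear for $x'=x$. For $x'\ne x$ we have $\delta_{x'}<1$, and all units $(x',s')$ with $s'>\delta_{x'}$ come after $(x,s)$, so the claim follows by continuity. In particular $h_x(s)$ is finite, so $x\in A^+$ and $u(\delta')\le h_x(s)\le u(\delta)$.

(c) For $1<p<\infty$, apply (a) with $g_x(s)=-|s-\pi_x|^p$. Units with $s\le 1$ are ranked by decreasing $\pi_x-s$, which gives the stated path. The path does not depend on $p$, so the cases $p=1$ and $p=\infty$ follow by taking limits.
\end{proof}

Leontief utilities are the case $h_x(s)=s/v_x$ of (b), with path $f(t)=tv/|v|$. A \emph{comparison oracle} for an agent says which of two given units comes first in a fixed ranking that represents her path.

\begin{theorem}\label{thm:approx}
Suppose that all agents have water-filling utilities with comparison oracles, and let $0<\eps<1$. A profile with
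\[
\|\delta-T_{f_i}(\delta_{-i})\|_1\le\eps\qquad\text{for all }i\in N,
\]
and hence an $\eps$-close equilibrium, can be computed with $O(nm^4\log^2(m/\eps))$ arithmetic operations and oracle calls. All numbers have length polynomial in $\log(nm/\eps)$ and the encoding length of the weights.
\end{theorem}

We first turn the game into a stable allocation problem of exponential size. Let $h=\lceil\log_2(4m/\eps)\rceil$, $L=2^h$, and $\eta=2/L$, so that $2m\eta\le\eps$. A \emph{contract} is a triple $c=(i,x,k)\in N\times A\times\{1,\dots,L\}$. Its \emph{cap} is
\[
\gamma(c)=(k-1+i/n)\,\eta .
\]
The contract lets agent $i$ pay for $x$ as long as the total funding of $x$ does not exceed the cap. Agent $i$ orders her contracts as she ranks the units $(x,\gamma(c))$. Distinct contracts for the same alternative have distinct caps. Caps with index $k$ lie in $((k-1)\eta,k\eta]$, and those with index $L$ exceed $1$.

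An \emph{allocation} $y$ assigns a payment $y_c\ge0$ to each contract, such that the payments of agent $i$ sum to $w_i$. It induces the profile $\delta_{i,x}=\sum_k y_{(i,x,k)}$. A contract $c$ for $x$ is \emph{met} if $\gamma(c)\le\delta_x$. We write $k_{i,x}(\delta)$ for the least $k$ such that $(i,x,k)$ is unmet. The cap of this contract lies in $(\delta_x,\delta_x+\eta]$.

\begin{definition}
An allocation $y$ is \emph{stable} in a set $C$ of contracts if every $c=(i,x,k)$ with $y_c>0$ belongs to $C$ and satisfies:
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item $\delta_x\le\gamma(c)$;
\item every contract of agent $i$ in $C$ that comes before $c$ is met.
\end{enumerate}
It is \emph{fully stable} if it is stable in the set of all contracts.
\end{definition}

\begin{lemma}\label{lem:close}
A fully stable allocation satisfies $\|\delta-T_{f_i}(\delta_{-i})\|_1\le2m\eta$ for all $i\in N$.
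\end{lemma}
\begin{proof}
Consider the initial segment of agent $i$'s ranking that ends with the unit of her first unmet contract, and let $b$ be its length vector. For each $x$, the contract $(i,x,k_{i,x}(\delta))$ does not come earlier than that contract, so $b_x\le\delta_x+\eta$. If $\delta_{i,x}>0$, then by (S2) she pays through a contract whose unit lies in the segment, and (S1) gives $b_x\ge\delta_x$. Hence
\[
\delta\le\delta_{-i}\vee b\le\delta+\eta\one .
\]
If $|b|\le1$, then $b=f_i(|b|)$, and otherwise $f_i(1)\le b$. In both cases some $t$ satisfies $f_i(t)\le b$ and $|\delta_{-i}\vee f_i(t)|\ge1$. Therefore $T_{f_i}(\delta_{-i})\le\delta+\eta\one$. The coordinates of $T_{f_i}(\delta_{-i})-\delta$ sum to zero and are at most $\eta$, which gives the bound.
\end{proof}

Next, we solve the problem on an explicitly listed set of contracts.

\begin{lemma}\label{lem:stable}
Let $C$ contain all contracts with index $L$. Then an allocation that is stable in $C$ exists. If $C$ is given sorted by each agent's order and by the caps of each alternative, one can be computed with $O(m|C|)$ operations.
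\end{lemma}
\begin{proof}
Only contracts in $C$ are considered in this proof. We start from $y=0$ and let the agents spend gradually, maintaining (S1) and (S2) and never decreasing any $\delta_x$. An agent's \emph{pointer} is her first unmet contract, which exists because contracts with index $L$ are never met. A contract $c$ for $x$ is \emph{tight} if $y_c>0$ and $\gamma(c)=\delta_x$. Each alternative has at most one tight contract.

Choose an agent $i_0$ with money left, and let $x_0$ be the alternative of her pointer. If $x_0$ has a tight contract, let $i_1$ be its agent and $x_1$ the alternative of her pointer. Continue in this way until one of the following happens.
\begin{itemize}[noitemsep]
\item \emph{An alternative repeats}, say $x_j=x_r$ with $j<r$. Each of $i_{j+1},\dots,i_r$ moves an amount $\alpha$ from her tight contract on the walk to her pointer, where $\alpha$ is the least payment on these tight contracts. No $\delta_x$ changes.
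\item \emph{An alternative $x_r$ has no tight contract.} Agent $i_0$ pays $\alpha$ through her pointer, and each of $i_1,\dots,i_r$ moves $\alpha$ from her tight contract on the walk to her pointer. Here $\alpha$ is the minimum of the money left to $i_0$, the payments on these tight contracts, and the distance from $\delta_{x_r}$ to the next larger cap for $x_r$. Only $\delta_{x_r}$ changes.
\end{itemize}
Payments rise only on pointers, and met contracts stay met, so (S2) is preserved. Condition (S1) is preserved because pointers are unmet and, in the second case, every contract paying for $x_r$ has a cap above the old value of $\delta_{x_r}$.

Each step exhausts an agent's money, makes a new contract met, or reduces the payment on a met contract to zero. Such a payment never rises again, so there are at most $n+2|C|$ steps. A step visits at most $m$ distinct alternatives. The pointers and the next larger caps only move forward in their lists, so maintaining them costs $O(|C|)$ in total.
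\end{proof}

The main point of the proof is that a wrong answer for a subset $C$ shows where a needed contract is missing.

\begin{lemma}\label{lem:missing}
Let $y$ be stable in $C$ and let $y^*$ be fully stable, with overall distributions $\delta\ne\delta^*$. Then there is a contract $c=(i,x,k)$ with $y^*_c>0$ and $k\ge k_{i,x}(\delta)$ such that $C$ contains no contract $(i,x,k')$ with $k_{i,x}(\delta)\le k'\le k$.
\end{lemma}
\begin{proof}
Suppose that there is none. Then:
\begin{itemize}
\item[$(*)$] If $y^*_c>0$ and $c$ is unmet at $\delta$, then the agent of $c$ has a contract in $C$ that is unmet at $\delta$ and comes no later than $c$.
\end{itemize}
Form a directed multigraph on $N\cup A$. A contract $c=(i,x,k)$ gives an arc $x\to i$ if $y^*_c>y_c$ and an arc $i\to x$ if $y^*_c<y_c$. The arc carries the flow $|y^*_c-y_c|$. Flow is conserved at every agent, and the net outflow of $x$ is $\delta^*_x-\delta_x$. By flow decomposition, there is a directed path
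\[
x_0\xrightarrow{c_1}i_1\xrightarrow{c'_1}x_1\xrightarrow{c_2}\cdots\xrightarrow{c_r}i_r\xrightarrow{c'_r}x_r
\]
with $\delta^*_{x_0}>\delta_{x_0}$ and $\delta^*_{x_r}<\delta_{x_r}$. Note that $y^*_{c_j}>0$ and $y_{c'_j}>0$, and that no $c_j$ equals any $c'_{j'}$.

By (S1) for $y^*$, we have $\gamma(c_1)\ge\delta^*_{x_0}>\delta_{x_0}$, so $c_1$ is unmet at $\delta$. Suppose inductively that $c_j$ is unmet at $\delta$. By $(*)$ and (S2) for $y$, the contract $c'_j$ comes no later than $c_j$, and hence strictly before it. By (S2) for $y^*$, it is met at $\delta^*$. Together with (S1) for $y$, this gives
\[
\delta_{x_j}\le\gamma(c'_j)\le\delta^*_{x_j}.
\]
If $j<r$, then (S1) for $y^*$ gives $\gamma(c_{j+1})\ge\delta^*_{x_j}\ge\gamma(c'_j)$. These two caps are distinct, so $\gamma(c_{j+1})>\delta_{x_j}$ and the induction continues. For $j=r$, the displayed inequality contradicts $\delta^*_{x_r}<\delta_{x_r}$.
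\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For each alternative, the algorithm keeps a partition of $\{1,\dots,L\}$ into intervals, called \emph{cells}.
\begin{enumerate}[noitemsep]
\item Give every alternative the single cell $\{1,\dots,L\}$.
\item Let $C$ consist of all contracts $(i,x,k)$ for which $k$ is the largest element of a cell of $x$. Use Lemma~\ref{lem:stable} to compute an allocation $y$ that is stable in $C$, with overall distribution $\delta$.
\item For all $i$ and $x$, mark the cell of $x$ that contains $k_{i,x}(\delta)$. If all marked cells are singletons, return the profile of $y$. Otherwise, split each marked cell that is not a singleton into two halves, erase the marks, and go to Step 2.
\end{enumerate}
On termination, all contracts $(i,x,k_{i,x}(\delta))$ belong to $C$. Every unmet contract of agent $i$ comes no earlier than one of these, so $y$ is fully stable, and Lemma~\ref{lem:close} gives the required accuracy.

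To count the rounds, fix a fully stable allocation $y^*$, which exists by Lemma~\ref{lem:stable}. Let
\[
K_x=\{k:\gamma(i,x,k)\in[\delta^*_x,\delta^*_x+\eta]\text{ for some }i\in N\}.
\]
Then $|K_x|\le2$, and $K_x$ contains every $k_{i,x}(\delta^*)$. By (S1) and (S2), it also contains every $k$ with $y^*_{(i,x,k)}>0$ for some $i$.

We claim that each round but the last splits, for some $x$, a cell of $x$ that meets $K_x$. If $\delta=\delta^*$, every marked cell has this property. Otherwise, take the contract $(i,x,k)$ from Lemma~\ref{lem:missing}. No index from $k_{i,x}(\delta)$ to $k$ is the largest element of a cell. Hence $k\in K_x$ lies in the same cell as $k_{i,x}(\delta)$, and this cell is marked and is not a singleton. This proves the claim.

The cell containing a given index is split at most $h$ times, so there are at most $2mh+1$ rounds. For fixed $x$, the numbers $k_{i,x}(\delta)$ take at most two values. Thus each alternative has at most $4mh+1$ cells, and $|C|=O(nm^2h)$. By Lemma~\ref{lem:stable}, a round costs $O(nm^3h)$ operations. Inserting a new contract into its agent's list costs $O(m^2h)$ operations and oracle calls, and the order of the caps is the lexicographic order of $(k,i)$. The total is $O(nm^4h^2)$.

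Finally, all payments and caps lie in $[0,2]$ and are integer combinations of the weights and $\eta/n$, which bounds their length.
\end{proof}

\section{Piecewise-linear expansion paths}\label{sec:exact}

A piecewise-linear path $f_i$ is given by a list of segments. Segment $j$ has a rational \emph{direction} $d_{i,j}\in\Delta(A)$ and a rational \emph{length} $\lambda_{i,j}>0$, where $\sum_j\lambda_{i,j}=1$. It consists of the points
\[
\sum_{j'<j}\lambda_{i,j'}d_{i,j'}+\theta\, d_{i,j},\qquad 0\le\theta\le\lambda_{i,j}.
\]
The main theorem of \citet{BFGS} concerns paths with one segment and equal weights.

\begin{theorem}\label{thm:exact}
For water-filling utilities with explicitly given piecewise-linear paths and arbitrary rational weights, a Nash equilibrium can be computed in time polynomial in the encoding length of the input. The number of arithmetic operations is bounded by a polynomial in $n$, $m$, and the total encoding length of the directions, independently of the weights and the segment lengths.
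\end{theorem}

We use Theorem~\ref{thm:approx} to identify a linear system whose solutions are equilibria. The dependence on weights and lengths is removed by the standard preprocessing technique of Frank and Tardos. In both results below, all intermediate numbers have length polynomial in that of the input.

\begin{lemma}[\citealp{FT}]\label{lem:ft}
Given $q\in\mathbb{Q}^\kappa$ and a positive integer $R$, one can compute $\tilde q\in\mathbb{Z}^\kappa$ such that $\|\tilde q\|_\infty\le2^{4\kappa^3}R^{\kappa(\kappa+2)}$ and $\operatorname{sign}(b^\top\tilde q)=\operatorname{sign}(b^\top q)$ for all $b\in\mathbb{Z}^\kappa$ with $\|b\|_1\le R-1$. The number of arithmetic operations is polynomial in $\kappa$ and $\log R$.
\end{lemma}

\begin{lemma}[\citealp{Tardos}]\label{lem:tardos}
A feasible rational system $Hz\le b$ can be solved with a number of arithmetic operations that is polynomial in the encoding length of $H$ alone.
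\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A \emph{pattern} consists of a segment $j(i)$ for each agent and a set $E\subseteq N\times A$. It defines a linear system in the $r=nm+n$ variables $\delta_{i,x}$ and $\theta_i$. With the abbreviations $\delta_x=\sum_i\delta_{i,x}$ and $\phi_i=\sum_{j<j(i)}\lambda_{i,j}d_{i,j}+\theta_i d_{i,j(i)}$, the system is
\begin{align*}
0\le\theta_i\le\lambda_{i,j(i)},\qquad \textstyle\sum_x\delta_{i,x}&=w_i &&\text{for all }i\in N;\\
\delta_{i,x}\ge0,\qquad \delta_x&\ge\phi_{i,x} &&\text{for all }i\in N,\ x\in A;\\
\delta_x&\le\phi_{i,x} &&\text{for all }(i,x)\in E;\\
\delta_{i,x}&\le0 &&\text{for all }(i,x)\notin E.
\end{align*}
By Lemma~\ref{lem:ne}, every solution is an NE.

Let $q\in\mathbb{Q}^\kappa$ list all weights and lengths, and let $D$ be the product of the denominators in the directions. After multiplication by $D$, the system has the form $Hz\le Bq$. The matrices $H$ and $B$ depend only on the pattern and the directions, and their entries are integers of absolute value at most $D$. Put $\Theta=(r+1)!\,D^r$. By Farkas' lemma and Cramer's rule, the system is feasible if and only if
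\begin{equation}\label{eq:farkas}
\mu^\top Bq\ge0\quad\text{for all integer vectors }\mu\ge0\text{ with }\mu^\top H=0\text{ and }\|\mu\|_1\le\Theta .
\end{equation}

Apply Lemma~\ref{lem:ft} with $R=\Theta D\kappa+1$. The entries of $\tilde q$ are positive, and each agent's new lengths sum to the total $W$ of the new weights, because these are sign conditions of norm at most $\kappa$. Hence $\tilde q/W$ describes new weights and new paths $\tilde f_i$ with the old directions.

The algorithm of Theorem~\ref{thm:approx} and its displayed guarantee refer only to the paths. Run it on the new data with $\eps=1/(2\Theta DW)$. A comparison is answered by computing when the path reaches the two units. For each agent, solve the piecewise-linear equation $|\delta_{-i}\vee\tilde f_i(t_i)|=1$, and let $j(i)$ and $\theta_i$ describe the point $\tilde f_i(t_i)$. By \eqref{eq:residual},
\[
\bigl|\min(\delta_{i,x},\,\delta_x-\tilde f_{i,x}(t_i))\bigr|\le\eps\qquad\text{for all }i,x.
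\]
Choose $E=\{(i,x):\delta_x-\tilde f_{i,x}(t_i)\le\eps\}$. For this pattern, the computed point $z$ satisfies $Hz\le B\tilde q/W+D\eps\one$.

For any $\mu$ as in \eqref{eq:farkas}, it follows that $\mu^\top B\tilde q\ge-\Theta DW\eps=-1/2$. The left-hand side is an integer, so it is nonnegative. Since $\|B^\top\mu\|_1\le R-1$, we also have $\mu^\top Bq\ge0$. The system of this pattern is therefore feasible for the original data, and Lemma~\ref{lem:tardos} finds an NE.

The quantities $\kappa$, $\log R$, $\log W$, and $\log(1/\eps)$, as well as the encoding length of $H$, are polynomial in $n$, $m$, and the encoding length of the directions. This gives both bounds.
\end{proof}

\begin{corollary}\label{cor:mix}
Suppose that each agent has a linear, Leontief, $\ell_p$ ($1\le p\le\infty$), binary symmetric separable strictly concave, or continuous separable concave piecewise-quadratic utility, with explicitly given rational data. Then a Nash equilibrium can be computed in polynomial time for arbitrary rational weights. If all Leontief valuations are binary and all piecewise-quadratic utilities are piecewise linear, the algorithm is strongly polynomial.
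\end{corollary}
\begin{proof}
We read off the paths from Proposition~\ref{prop:examples}. A linear agent has one segment, whose direction is a unit vector, and a Leontief agent has one segment with direction $v/|v|$. A binary symmetric agent has utility $\sum_{x\in A_i}g_i(\delta_x)$ with $g_i$ continuous, strictly increasing, and strictly concave. She has one segment, whose direction is uniform on $A_i$. An $\ell_p$ agent has at most $m$ segments, each with a direction that is uniform on a subset of $A$.

For a piecewise-quadratic agent, sort the one-sided derivatives at all breakpoints, including $0$ and $1$. While the derivative of the units being filled falls between two consecutive such values, every coordinate of the path is an affine function of it. At each such value, the linear pieces of that slope are filled one after another. This gives polynomially many rational segments. Their directions are unit vectors if the utility is piecewise linear.

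Now apply Theorem~\ref{thm:exact}. Under the additional assumption, every direction has encoding length $O(m\log m)$.
\end{proof}

\section{Other concave utilities}\label{sec:hard}

We now ask whether further agents can be admitted. Fix a function $U\colon\R^k_{\ge0}\to\R$. A utility function is \emph{of type $U$} if it has the form
\[
u(\delta)=U(\lambda\delta_{x_1},\dots,\lambda\delta_{x_k})
\]
for distinct alternatives $x_1,\dots,x_k$ and a rational $\lambda>0$. The factor $\lambda$ undoes the normalization of the total budget. We abbreviate ``separable piecewise-linear concave'' by SPLC. Games with only SPLC agents are solved in strongly polynomial time by Corollary~\ref{cor:mix}.

\begin{theorem}\label{thm:maximal}
Let $U\colon\R^k_{\ge0}\to\R$ be nondecreasing, strictly concave, and continuously differentiable on the closed orthant. If some utility of type $U$ is not water-filling, then there is a constant $c_U>0$ such that finding a $(c_U/n^2)$-close equilibrium is PPAD-hard for games with equal weights in which every utility is of type $U$ or SPLC.
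\end{theorem}

Linear and Leontief agents can be mixed freely in Corollary~\ref{cor:mix}. Combining the two models within one agent has a different effect.

\begin{theorem}\label{thm:sum}
There is a constant $c_0>0$ such that finding a $(c_0/n^2)$-close equilibrium is PPAD-hard for games with equal weights in which every utility is the sum of a linear and a Leontief function.
\end{theorem}

\subsection{Utilities with a switch}

At a point $a$ where $U$ is differentiable, let $M(a)=\arg\max_j\partial_jU(a)$. Both theorems rest on a situation in which extra funding for one alternative makes an agent abandon another.

\begin{definition}
A \emph{switch} of $U$ consists of distinct indices $x,z$ and rational points $a,a'\in\R^k_{>0}$ such that
\begin{itemize}[noitemsep]
\item $a'=a+s\ee_z$ with $0<s\le\min_j a_j/20$;
\item $U$ is continuously differentiable near $a$ and near $a'$;
\item $M(a)=\{x\}$ and $x\notin M(a')$.
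\end{itemize}
\end{definition}

We reduce from \textsc{Pure-Circuit}. An instance is a set of nodes, each of which is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called \emph{pure}, subject to two rules. A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is pure, and if the input is pure, then both outputs equal it.

\begin{lemma}[\citealp{DFHM}]
\textsc{Pure-Circuit} is PPAD-complete.
\end{lemma}

We may assume that each node is used as an input at most once. Indeed, a node can be copied by a tree of PURIFY gates, and a solution of the new instance restricts to a solution of the old one.

\begin{lemma}\label{lem:hard}
Let $U$ be continuous and concave, with $U(b+t\one)>U(b)$ for all $b\ge0$ and $t>0$. If $U$ has a switch, then the hardness conclusion of Theorem~\ref{thm:maximal} holds for $U$.
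\end{lemma}
\begin{proof}
Rescale the argument of $U$ so that $\min_j a_j=20$, and hence $s\le1$. We describe the game with unnormalized budgets. A \emph{relay} for alternative $b$, with \emph{level} $\ell$ and \emph{outlet} $o$, is an agent with the SPLC utility $2\min(\delta_b,\ell)+\delta_o$.

\paragraph{Construction}
A \emph{stage} has $k$ alternatives of its own, named $1,\dots,k$, and the following agents:
\begin{itemize}[noitemsep]
\item one agent with budget $1$ and utility $U$ on these alternatives;
\item for each $j\ne z$, a relay for $j$ with budget $a_j$ and level $a_j$;
\item two relays for $z$, the first with budget $2$ and level $a_z$, the second with budget $a_z-2$ and level $a_z+s$.
\end{itemize}
A \emph{gadget} consists of nine stages and an alternative $b$, called its \emph{collector}. In each stage, the relay for $x$ has the collector as its outlet. The outlet of all other relays of the stage is alternative $z$ of the next stage. For the ninth stage it is a global alternative called the \emph{sink}. The collector has two relays, the \emph{outputs} of the gadget. Both have budget $4$, and their levels are $8$ and $9$.

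To use an output as an \emph{input} of a gadget, we make its outlet the alternative $z$ of that gadget's first stage. Unused outputs lead to the sink. A NOR gate becomes one gadget with two inputs, of which only the first output is used. A PURIFY gate becomes two gadgets with one input each, where the first output of the first gadget is the input of the second. The two outputs of the second gadget are those of the gate.

All budgets are multiples of a rational $\omega>0$ that depends only on $U$. Replace every agent by clones with budget $\omega$. The resulting game has equal weights, linearly many agents in the size of the circuit, and total budget $n\omega$. The payments of an original agent will mean the total payments of her clones.

\paragraph{Best responses}
Fix a rational $\xi\in(0,1/(50k)]$ so small that $U$ is differentiable with $M=\{x\}$ within $\ell_\infty$ distance $2\xi$ of $a$, and differentiable with $x\notin M$ within the same distance of $a'$. Put $c_U=\xi/\omega$, and take a $(c_U/n^2)$-close equilibrium of the normalized game. Give an output the value $0$ if it pays at most $1/4$ to its outlet, the value $1$ if it pays at least $15/4$, and the value $\bot$ otherwise.

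For the analysis, choose for each of the $n$ agents a best response $\beta_i$ with $\|\beta_i-\delta_i\|_1\le\xi/n$ in unnormalized amounts, and let $\beta=\sum_i\beta_i$. Then $\|\delta_{-i}+\beta_i-\beta\|_1\le\xi$. No transfer of money between two alternatives improves on a best response. Hence the profile $(\beta_i)_i$ has the following properties.
\begin{itemize}[noitemsep]
\item A relay pays only for its alternative $b$ and its outlet. It pays for $b$ only if $\beta_b\le\ell+\xi$, and for the outlet only if $\beta_b\ge\ell-\xi$.
\item An agent with utility $U$ pays only for the alternatives of her stage. If $\beta$ is within $\ell_\infty$ distance $\xi$ of $a$ on these, she pays only for $x$. If it is within this distance of $a'$, she pays nothing for $x$.
\end{itemize}
All payments below refer to this profile. Those of any original agent differ by at most $\xi$ from the ones used to define the values.

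\paragraph{One stage}
Let $I$ be the amount that agents outside the stage pay for $z$, and suppose that $I\le17$. Let $P$ be the amount that the agent with utility $U$ pays for $x$.

For $j\ne z$ we have $|\beta_j-a_j|\le\xi$. Indeed, if $\beta_j<a_j-\xi$, then the relay pays its whole budget $a_j$ for $j$. If $\beta_j>a_j+\xi$, then it pays nothing for $j$, and $\beta_j\le1$. Both are contradictions. The two relays for $z$ have total budget $a_z$, and $I+1<a_z$, so the same argument gives $a_z-\xi\le\beta_z\le a_z+s+\xi$.

By conservation of money, the stage pays $P+a_x-\beta_x$ to the collector, which is within $\xi$ of $P$. To the next stage or the sink it pays
\[
I'=I+1-P-\sum_{j\ne x}(\beta_j-a_j)\le I+1+k\xi .
\]
The first stage has $I\le8$, so the assumption $I\le17$ holds in all nine stages.

Suppose that $I\le1$. If $\beta_z>a_z+\xi$, then the first relay pays nothing for $z$, and $\beta_z\le1+1+(a_z-2)$, a contradiction. So $\beta$ is within $\xi$ of $a$, which gives $P=1$ and $I'\le I+k\xi$.

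Suppose that $I\ge3$. If $\beta_z<a_z+s-\xi$, then the second relay pays its whole budget for $z$, and $\beta_z\ge3+(a_z-2)\ge a_z+s$, a contradiction. So $\beta$ is within $\xi$ of $a'$, which gives $P=0$ and $I'\ge I+1-s-k\xi\ge I-k\xi$.

\paragraph{One gadget}
Let $Y$ be the total that the nine stages pay to the collector $b$. Let $O_1,O_2\in[0,4]$ be what the outputs with levels $8$ and $9$ pay to their outlets. Then $\beta_b=Y+8-O_1-O_2$.
\begin{itemize}[noitemsep]
\item If all inputs have value $0$, then every stage has $I\le1/2+2\xi+8k\xi\le1$, so $Y\ge9-9\xi$. Either $O_1+O_2=8$, or an output pays for $b$ and $\beta_b\le9+\xi$. In both cases $O_1+O_2\ge8-10\xi$. As $11\xi<1/4$, both outputs have value $1$.
\item If some input has value $1$, then every stage has $I\ge15/4-\xi-8k\xi\ge3$, so $Y\le9\xi$. Either $O_1+O_2=0$ or $\beta_b\ge8-\xi$. In both cases $O_1+O_2\le10\xi$, and both outputs have value $0$.
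\item If $O_2>0$, then $\beta_b\ge9-\xi>8+\xi$, and so $O_1=4$. Hence at least one output always has a pure value.
\end{itemize}
These three properties imply that the values satisfy all NOR and PURIFY gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $U(b)=\min(b_1,3b_2)+2b_3$. Its gradient is $(1,0,2)$ near $a=(59.5,20,20)$ and $(0,3,2)$ near $a'=a+\ee_1$. This is a switch with $x=3$ and $z=1$, so Lemma~\ref{lem:hard} applies.

It remains to replace the relays. For a relay for $b$ with level $\ell$ and outlet $o$, add an alternative $b'$ and an agent with budget $2\ell$ and utility $\delta_{b'}$. Choose $\omega$ to divide these budgets as well. Change the utility of the relay to
\[
3\min(\delta_b,\delta_{b'}/2)+2\delta_o .
\]
In a best response, the relay pays nothing for $b'$, since money yields at most $3/2$ per unit there and $2$ at the outlet. Thus $\beta_{b'}=2\ell$. At the outcome of her best response, she pays for $b$ only if $b$ has at most half the funding of $b'$, and for $o$ only if it has at least half. She therefore has the properties of a relay listed in the proof of Lemma~\ref{lem:hard}, and the rest of that proof is unchanged.
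\end{proof}

\subsection{Strictly concave utilities}

For smooth strictly concave functions, a switch is the only obstacle to water-filling.

\begin{lemma}\label{lem:noswitch}
Let $U$ be nondecreasing, strictly concave, and continuously differentiable on $\R^k_{\ge0}$. If $U$ has no switch, then every utility of type $U$ is water-filling.
\end{lemma}
\begin{proof}
We establish three claims.

\emph{(i) If $x\in M(a)$ and $a_x>0$, then there are positive points arbitrarily close to $a$ at which $M=\{x\}$.}
By strict concavity, $a$ is the unique maximizer of $U(b)-\nabla U(a)^\top b$. Take a small closed ball around $a$ on which $b_x>0$. For small $t>0$, the maximizer $b$ of $U(b)-(\nabla U(a)+t\ee_x)^\top b$ over the nonnegative points of this ball lies in the open ball. The first-order conditions give $\partial_xU(b)=\partial_xU(a)+t$ and $\partial_jU(b)\le\partial_jU(a)$ for $j\ne x$. So $M(b)=\{x\}$, and by continuity the same holds at nearby positive points.

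\emph{(ii) If $a\le b$ are positive points with $a_x=b_x$ and $x\in M(a)$, then $x\in M(b)$.}
Walk from $a$ to $b$ in steps shorter than $\min_j a_j/20$, each of which raises one coordinate other than $x$. If the claim fails, some step starts with $x\in M$ and ends with $x\notin M$. The latter condition is open. By (i), we can translate the step slightly so that it starts with $M=\{x\}$. This condition is open too, so the starting point and the step length can be made rational. The result is a switch.

\emph{(iii) There are no $a,b\in\R^k_{\ge0}$ with indices $x\in M(a)$ and $y\in M(b)$ such that $a_x>b_x$ and $b_y>a_y$.}
Otherwise, by (i), we may assume that $a$ and $b$ are positive, with $M(a)=\{x\}$ and $M(b)=\{y\}$. For all $t$ close to zero,
\[
(a+t\ee_x)\vee(b-t\ee_y)=(a\vee b)+t(\ee_x-\ee_y).
\]
By (ii), applied to $a+t\ee_x$ and to $b-t\ee_y$, both $x$ and $y$ belong to $M$ at this point. Hence $U$ is constant on a segment in the direction $\ee_x-\ee_y$, contradicting strict concavity.

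Now take a utility of type $U$. Claim (iii) is invariant under scaling, so we may assume $\lambda=1$. Let $f(t)$ maximize $U$ on $\{b\ge0:|b|=t\}$, and extend it by zero to the other alternatives. The first-order conditions give $x\in M(f(t))$ whenever $f_x(t)>0$. If $t<t'$ and $f_x(t)>f_x(t')$, then $f_y(t')>f_y(t)$ for some $y$, contradicting (iii). So $f$ is an expansion path.

Finally, let $\delta=T_f(e)=e\vee f(t)$, and let $\delta'$ maximize the utility among the distributions above $e$. Being nondecreasing and strictly concave, $U$ is strictly increasing. Hence $\delta'$, like $\delta$, agrees with $e$ outside the agent's $k$ alternatives, and we restrict attention to these. If $\delta'\ne\delta$, there are $x$ and $y$ with $\delta_x>\delta'_x$ and $\delta'_y>\delta_y$. Then $f_x(t)=\delta_x>\delta'_x$, so $x\in M(f(t))$. Moreover $\delta'_y>\max(e_y,f_y(t))$, so the optimality of $\delta'$ gives $y\in M(\delta')$. This contradicts (iii) with $a=f(t)$ and $b=\delta'$. Thus $\delta'=T_f(e)$.
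\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
By Lemma~\ref{lem:noswitch}, $U$ has a switch. It is also strictly increasing, so Lemma~\ref{lem:hard} applies.
\end{proof}

\section{Conclusion}

The tractability of Leontief budget-aggregation games extends to weighted agents whose best responses top up a rising vector of targets. With comparison oracles, equilibria can be approximated in time polynomial in the number of digits of accuracy. With explicit piecewise-linear paths, they can be computed exactly. Unless PPAD-hard problems can be solved in polynomial time, no further smooth, nondecreasing, strictly concave type can be admitted alongside SPLC agents.

Two questions remain open. The number of operations in Theorem~\ref{thm:exact} depends on the encoding length of the directions, and we do not know a strongly polynomial algorithm for all piecewise-linear paths. Also, Theorem~\ref{thm:maximal} assumes smoothness and strict concavity, and we do not know whether it extends to all piecewise-linear concave types.

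\begin{thebibliography}{99}

\bibitem[Aziz(2026)]{Aziz}
H.~Aziz. A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002, 2026.

\bibitem[Ba\"iou and Balinski(2002)]{BB}
M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27(3):485--503, 2002.

\bibitem[Becker et~al.(2025)]{BFGS}
P.~Becker, A.~Fries, M.~Greger, and E.~Segal-Halevi. Efficiently computing equilibria in budget-aggregation games. arXiv:2509.08767, 2025.

\bibitem[Brandt et~al.(2025)]{BGSS}
F.~Brandt, M.~Greger, E.~Segal-Halevi, and W.~Suksompong. Coordinating charitable donations with Leontief preferences. \emph{Journal of Economic Theory}, 230:106096, 2025.

\bibitem[Cembrano et~al.(2026)]{CFSU}
J.~Cembrano, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke. Social welfare in budget aggregation. arXiv:2602.23027, 2026.

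\bibitem[Chen and Daskalakis(2026)]{CD}
F.~Chen and C.~Daskalakis. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

\bibitem[Dean and Munshi(2010)]{DM}
B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58(1):59--81, 2010.

\bibitem[Debreu(1952)]{Debreu}
G.~Debreu. A social equilibrium existence theorem. \emph{Proceedings of the National Academy of Sciences}, 38(10):886--893, 1952.

\bibitem[Deligkas et~al.(2022)]{DFHM}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science (FOCS)}, pages 159--170, 2022.

\bibitem[Demange and Gale(1985)]{DG}
G.~Demange and D.~Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53(4):873--888, 1985.

\bibitem[Fan and Kim(2026)]{FK}
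C.~Fan and J.~Kim. A polynomial-time algorithm for ARRIVAL. arXiv:2611.33785, 2026.

\bibitem[Frank and Tardos(1987)]{FT}
A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1):49--65, 1987.

\bibitem[Orlin(2010)]{Orlin}
J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{Proceedings of the 42nd ACM Symposium on Theory of Computing (STOC)}, pages 291--300, 2010.

\bibitem[Tao and Zheng(2025)]{TZ}
Y.~Tao and W.~Zheng. Fisher meets Lindahl: A unified duality framework for market equilibrium. arXiv:2511.04572, 2025.

\bibitem[Tardos(1986)]{Tardos}
\'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34(2):250--256, 1986.

\bibitem[V\'egh(2016)]{Vegh}
L.~A. V\'egh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. \emph{SIAM Journal on Computing}, 45(5):1729--1761, 2016.

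\end{thebibliography}
\end{document}
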